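# Long saddle-to-saddle trajectories of diagonal linear networks on worst-case and perturbed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on a diagonal linear network with vanishing initialisation jumps from one saddle of the loss to the next. We study how many saddles it can visit on $n$ samples with $d$ features. Let $\nu=\min\{n,d\}$. We show that the number can reach $3^{\lfloor\nu/2\rfloor}$, and that such trajectories are unstable. After a Gaussian perturbation of the features of inverse polynomial size, the number is at most $\exp(\tilde O(\nu^{1/2}))$, simultaneously for all rescalings of the features. For $n\ge d$, it is at most $\exp(\tilde O(d^{1/3}))$, and the exponent $1/3$ is optimal. A polynomial bound of this kind fails even for pure noise: $d\ge 2n$ independent Gaussian features can be rescaled so that the flow visits $\exp(\Omega(n^{1/3}))$ saddles.

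**Keywords:** Diagonal linear networks, gradient flow, incremental learning, smoothed analysis.

**Mathematics Subject Classification:** 68T07, 68Q87, 34A60.

## 1 Introduction

Neural networks trained from a small initialisation often learn in stages. The loss is almost constant while the parameters linger near a saddle point, and it drops abruptly when a new feature is picked up [7, 17]. For diagonal linear networks, this picture is a theorem. Pesme and Flammarion [13] identified the visited saddles and the jump times for essentially arbitrary data.

Their description is recursive and does not reveal *how many stages there are*. The general bound in [13] is the number of possible supports, $\min\{2^d,\sum_{k\le n}\binom dk\}$. To our knowledge, smaller bounds are known only under assumptions that prevent learned features from being discarded, such as anti-correlated features [3] or a restricted isometry property with well-separated coefficients [13].

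In this work, we show that exponentially many stages do occur, and we quantify how many survive a small random perturbation of the data. We first recall the dynamics and describe the example. The main results are summarised in Subsection 1.3.

### 1.1 Saddle-to-saddle dynamics

Let $X\in\mathbb R^{n\times d}$ have columns $x_1,\dots,x_d$, called features, and let $y\in\mathbb R^n$. A diagonal linear network writes the regression vector as an entrywise product $\beta=u\odot v$. It is trained by gradient flow on $\frac12\|y-X(u\odot v)\|^2$, starting from $u=\sqrt2\,\alpha\mathbf 1$ and $v=0$.

Measure time in units of $\ln(1/\alpha)$. Then the regression vector satisfies
$$
\beta^\alpha_j(t)=\alpha^2\sinh\big(2\ln(1/\alpha)\,z^\alpha_j(t)\big),\qquad z^\alpha(t)=\int_0^tX^T(y-X\beta^\alpha(s))\,ds .
$$
In the limit $\alpha\to0$, the accumulated correlation $z_j$ is confined to $[-1,1]$. Feature $j$ can be active only while $z_j$ sits at an endpoint. Between jumps, $\beta$ is a least-squares fit on the active features.

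### 1.2 An exponentially long trajectory

Suppose that two orthogonal features receive a common signal $s$ that occasionally changes sign, and that the first reaches its threshold sooner than the second. After each sign change, their coefficients $(\beta_1,\beta_2)$ pass through $(0,0)$, $(s,0)$ and $(s,s)$. Hence $s-2\beta_1+2\beta_2$ passes through $s$, $-s$ and $s$. It oscillates three times as often as $s$, and it can serve as the signal for a further pair.

Since $X^TX$ is symmetric, later pairs also act on earlier ones. We control this feedback in Appendix A.1 and obtain the following result. Throughout, our counts include the origin and the final minimiser.

**Proposition 1.1.** *For all $n,d\ge2$, there are data in general position on which the limiting flow visits at least $3^{\lfloor\min\{n,d\}/2\rfloor}$ critical points. If $n=d$ is even, the Gram matrix of the normalised features can be taken arbitrarily close to the identity.*

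### 1.3 Contribution

The example uses features of very different norms and very precisely chosen angles. We leave the norms to an adversary, who may choose them after seeing the perturbed data, and ask what a perturbation of the angles achieves.

**Theorem 1.2** (Informal version of Theorems 3.2 and 3.3). *Let $\nu=\min\{n,d\}$. Add Gaussian noise of size $\sigma$ to an arbitrary bounded feature matrix, and let $N^*$ be the largest number of visited saddles over all rescalings of the features.*

1. *With high probability, $N^*\le(nd/\sigma)^{O(\sqrt\nu)}$.*
2. *If $n\ge d$, then $N^*\le(nd/\sigma)^{O(\nu^{1/3})}$ with high probability. If $n<d$, this bound holds until $n-O(n^{2/3})$ features are active.*
3. *The exponent $1/3$ cannot be lowered. Moreover, $N^*\ge\exp(\Omega(n^{1/3}))$ with constant probability for standard Gaussian features with $d\ge2n$.*

The upper bounds start from the observation that the direction of the residual has small quadratic variation. A long trajectory therefore has a stretch in which many features switch while the residual barely turns. All these features are nearly orthogonal to one residual, which is improbable. This gives the exponent $1/2$. For the exponent $1/3$, we find $k$ features that are nearly orthogonal to $k$ robustly independent residuals.

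The lower bound uses the same count in reverse. The example with $k$ features prescribes about $k^2$ inner products to accuracy $2^{-O(k)}$, an event of probability $2^{-O(k^3)}$. By making a set of features very large, one effectively projects it out of the problem. There are exponentially many such sets, and one of them exposes the example when $k^3$ is a small multiple of $\nu$.

### 1.4 Related work

The limiting dynamics is the inverse scale space flow of Burger, Möller, Benning and Osher [4], who proved finite termination. The integrated residual performs steepest ascent of a linear function in a polyhedron. For general polyhedra, Morin, Prabhu and Zhang [12] showed that this motion can have exponentially many segments. Theirs is the closest precedent for Proposition 1.1. Our example has the symmetric constraints and central starting point that a network requires, nearly orthogonal features, and the quantitative stability needed for Theorem 3.3. Multiplying oscillations level by level, and using them to count affine pieces, follows Telgarsky [16].

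The Lasso path is also exponentially long in the worst case [11]. Its smoothed complexity, in the sense of [15], is polynomial by work of Li and Singer [10], sharpened by Sharma [14]. We use the idea of [10] that many breakpoints in a short window force many simultaneous near-degeneracies. Their proof compares the path with the solution of a convex problem from which some features are deleted. The present flow depends on its entire history, so that comparison is unavailable. The technique of combining a variation bound with anti-concentration appears in [6, 9], where it counts affine pieces of ReLU networks.

Letting an adversary choose the starting configuration after the perturbation is customary in the smoothed analysis of local search [2]. Superpolynomial smoothed lower bounds are known for policy iteration [5], through constructions that tolerate the noise. Our construction is instead located inside the noise, by a second moment argument of the type used for number partitioning in [8].

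## 2 Framework

In this section, we define the limiting trajectories, recall their relation to gradient flow, and fix the perturbation model. We write $\nu=\min\{n,d\}$. For $S\subset\{1,\dots,d\}$, we denote by $X_S$ the corresponding columns, by $P_S$ the orthogonal projection onto $(\operatorname{range}X_S)^\perp$, and by $r_S=P_Sy$ the least-squares residual. Norms are Euclidean or spectral unless indicated otherwise.

**Definition 2.1.** Let $a\in(0,\infty)^d$. A *saddle path with scales $a$* is a right-continuous step function $\beta\colon[0,\infty)\to\mathbb R^d$ with finitely many jumps such that
$$
r(t)=y-X\beta(t),\qquad z(t)=\int_0^tX^Tr(s)\,ds
$$
satisfy, for all $j$ and $t$,
$$
|z_j(t)|\le a_j,\qquad z_j(t)\beta_j(t)=a_j|\beta_j(t)| . \tag{2.1}
$$
A *plateau* is a maximal interval on which $r$ is constant. It is *$s$-sparse* if $\beta$ has at most $s$ non-zero entries at some time in it. We denote by $N^*(X,y)$ the largest number of plateaus of a saddle path, over all scales.

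The features are in *general position* if no vector $\pm x_j$ lies in the affine span of at most $\nu$ other features, taken with arbitrary signs.

**Theorem 2.2** (Pesme and Flammarion [13]). *If the features are in general position, then there is a saddle path $\beta$ with scales $(1,\dots,1)$ such that $\beta^\alpha\to\beta$ as $\alpha\to0$, uniformly on compact sets that avoid the jump times. The loss decreases strictly at each jump. The last value of $\beta$ minimises the loss, and the others correspond to saddles.*

**Remark 2.3.** A function $\beta$ is a saddle path of $X$ with scales $a$ if and only if $a\odot\beta$ is a saddle path of the rescaled features $x_j/a_j$ with unit scales. Thus $N^*$ bounds the number of saddles visited from the standard initialisation, whatever units the features are measured in.

If any $\nu$ features are linearly independent, then the rescaled features are in general position for almost every $a$. Indeed, each violation imposes a non-trivial linear equation on $a$.

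**Assumption 2.4.** The vector $y\neq0$ is fixed, and $X=\bar X+\sigma G$. Here $\bar X$ is deterministic with entries in $[-1,1]$, $\sigma\in(0,1]$, and $G$ has independent standard Gaussian entries. We put $\Gamma=\lceil10nd/\sigma\rceil$.

No rank, incoherence or sparsity condition is imposed on $\bar X$ or $y$.

## 3 The number of saddles visited on perturbed data

We first state the deterministic estimate behind the upper bounds. The upper and lower bounds follow in Subsections 3.2 and 3.3.

### 3.1 Variation of the residual

The following lemma, proved in Appendix A.2, holds for all scales. It is the only property of the dynamics that the upper bounds use.

**Lemma 3.1.** *Let $r_0,r_1,\dots$ be the residuals on the successive plateaus of a saddle path. Then $r_i=r_{S_i}$ for a set $S_i$ of linearly independent features, which can be chosen with $|S_i|\le s$ if the plateau is $s$-sparse. Moreover,*
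$$
\|r_i-r_{i+1}\|^2\le\|r_i\|^2-\|r_{i+1}\|^2 . \tag{3.1}
$$
*In particular, the sets $S_i$ are distinct. If $r_{i+1}\ne0$, then*
$$
\Big\|\frac{r_i}{\|r_i\|}-\frac{r_{i+1}}{\|r_{i+1}\|}\Big\|^2\le2\ln\frac{\|r_i\|}{\|r_{i+1}\|}. \tag{3.2}
$$

### 3.2 Upper bounds

Combining Lemma 3.1 with small-ball estimates yields our first main result. Its proof is given in Appendix A.3.

**Theorem 3.2.** *Let Assumption 2.4 hold and let $k=\lceil\nu^{1/3}\rceil$. With probability at least $1-1/(nd)$, all of the following hold.*

1. *$N^*(X,y)\le\Gamma^{6\lceil\sqrt\nu\rceil+8}$.*
2. *No saddle path has more than $\Gamma^{32k+88}$ consecutive $(n-2k^2)$-sparse plateaus.*
3. *If $n\ge d$, then $N^*(X,y)\le\Gamma^{32k+88}$.*

### 3.3 Lower bounds

Although noise destroys the example of Subsection 1.2, it creates smaller copies of it. This is the content of the next theorem, proved in Appendix A.4.

**Theorem 3.3.** *There are absolute constants $c,\nu_0>0$ such that the following hold for $\nu\ge\nu_0$.*

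1. *Let $d\ge2n$, let $y\ne0$ be fixed, and let $X$ have independent standard Gaussian entries. Then $N^*(X,y)\ge\exp(cn^{1/3})$ with probability at least $1/2$.*
2. *For every $0<\sigma\le(nd)^{-5}$, there are $\bar X$ and $y$ as in Assumption 2.4 such that, with probability at least $1/3$, some saddle path has at least $\exp(c\nu^{1/3})$ consecutive $(\nu/2)$-sparse plateaus.*

*In both cases, the path can be taken to be the limit of gradient flow on rescaled features in general position.*

**Remark 3.4.** Let $n\ge d$ and $\sigma\le(nd)^{-5}$, with $n$ and $1/\sigma$ polynomial in $d$. The two theorems then place the smoothed value of $\ln N^*$ between $cd^{1/3}$ and $Cd^{1/3}\ln d$.

**Remark 3.5.** Two questions are not settled here. First, if $n<d$ and plateaus with more than $n-2k^2$ active features are included, we only show that the exponent lies in $[1/3,1/2]$. Second, the scales in Theorem 3.3 depend on the data and range over many orders of magnitude. For scales fixed before the perturbation, Theorem 3.2 applies, but a polynomial bound is not excluded.

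## A Appendix

### A.1 Example of an exponentially long trajectory

Let $m\ge1$ and $0<\eta\le1/25$. We index $2m$ features by $(i,b)\in\{1,\dots,m\}\times\{1,2\}$ and put $\epsilon_1=1$, $\epsilon_2=-1$. Define a vector $\xi$ and a symmetric matrix $H$, whose $2\times2$ diagonal blocks are the identity, by
$$
\xi_{i,b}=\eta^i,\qquad H_{(i,b),(j,b')}=2\epsilon_{b'}\eta^{i-j}\quad\text{for }i>j .
$$
Further, set
$$
W^*=\begin{pmatrix}1&\xi^T\\ \xi&H\end{pmatrix},\qquad w_i=(\eta/20)^i,\qquad a^*_{i,1}=w_i,\qquad a^*_{i,2}=4w_i .
$$
The absolute row sums of $W^*-I$ are at most $\eta+8\eta/(1-\eta)\le10\eta$. Hence $\|H-I\|\le10\eta$, and the eigenvalues of $W^*$ and $H$ lie in $[3/5,7/5]$.

**Proposition A.1.** *Suppose that $X^TX=H$ and $X^Ty=\xi$. Then every saddle path with scales $a^*$ has at least $3^m$ plateaus that meet $[0,1)$. Moreover, $z_{m,1}$ takes the values $w_m,-w_m,w_m,\dots$ at $3^{m-1}$ successive times in $(0,1]$.*

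*Proof.* **Part 1: (The feedback is small.)** Define functions of time by $s_1=\eta$, $R_m=0$ and
$$
s_{i+1}=\eta(s_i-2\beta_{i,1}+2\beta_{i,2}),\qquad R_i=\eta(R_{i+1}+2\beta_{i+1,1}+2\beta_{i+1,2}).
$$
With right derivatives, the equation $z'=\xi-H\beta$ reads
$$
z'_{i,b}=f_{i,b}-\beta_{i,b},\qquad f_{i,b}=s_i-\epsilon_bR_i .
$$
By (2.1), $\beta_{i,b}\ne0$ implies $z'_{i,b}=0$. Therefore $\beta_{i,b}\in\{0,f_{i,b}\}$ at all times.

We claim that $|R_i|\le|s_i|/20$. This holds for $i=m$. If it holds for $i+1$, then $|\beta_{i+1,b}|\le1.05|s_{i+1}|$, so
$$
|R_i|\le4.25\,\eta\,|s_{i+1}|\le4.25\,\eta^2\,(5|s_i|+4|R_i|).
$$
Since $\eta^2\le1/625$, the claim follows for $i$.

**Part 2: (Each level triples the oscillations.)** Call a half-open interval an *$i$-phase* if $s_i$ has a constant non-zero sign on it and the integral of $|s_i|$ over it is at least $10w_i$. We show by induction that, for $i\le m+1$, the interval $[0,1)$ splits into $3^{i-1}$ such phases with alternating signs. The case $i=1$ is clear.

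Consider the $i$-phases in order, and take one with $s_i>0$. The other sign is symmetric. On this phase, $0.95s_i\le f_{i,b}\le1.05s_i$. While $z_{i,b}<a^*_{i,b}$, condition (2.1) excludes $\beta_{i,b}=f_{i,b}>0$, so $\beta_{i,b}=0$ and $z'_{i,b}=f_{i,b}$. Once $z_{i,b}$ reaches $a^*_{i,b}$, it stays there for the rest of the phase, and $\beta_{i,b}=f_{i,b}$.

At the start of the phase, $z_{i,b}$ equals $0$ if the phase is the first, and otherwise $-a^*_{i,b}$, by the same analysis of the preceding phase. Measure time by the integral of $|s_i|$ from the start of the phase. The two coordinates then arrive at their thresholds at times in $[0.95w_i,2.11w_i]$ and $[3.8w_i,8.43w_i]$, respectively.

Thus both arrive before the phase ends, and they cut it into three parts of duration at least $0.95w_i$. On these parts, $s_{i+1}/(\eta s_i)$ equals
$$
1,\qquad -1+2R_i/s_i\le-0.9,\qquad 1+4R_i/s_i\ge0.8 .
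$$
The integral of $|s_{i+1}|$ over each part is at least $0.76\,\eta w_i\ge10w_{i+1}$. The parts are therefore $(i+1)$-phases, and their signs alternate throughout $[0,1)$.

Since $X$ is injective, $s_{m+1}$ is constant on each plateau. This gives $3^m$ plateaus. The right endpoints of the $m$-phases are the times required for $z_{m,1}$. ∎

*Proof of Proposition 1.1.* For $n=d=2m$, take $X=H^{1/2}\operatorname{diag}(a^*)^{-1}$ and $y=H^{-1/2}\xi$. Apply Proposition A.1, Remark 2.3 and Theorem 2.2. The Gram matrix of the normalised features is $H$.

In general, let $m=\lfloor\nu/2\rfloor$. Append zero rows, and then generic features of norm less than $1/\|y\|$. As $\|r\|\le\|y\|$ by Lemma 3.1, the new features are inactive on $[0,1]$, which is the only interval used above. ∎

### A.2 Auxiliary results

*Proof of Lemma 3.1.* On an interval where $\beta$ is constant, (2.1) shows that $z_j$ is constant for every $j$ in the support of $\beta$. Hence $r$ is orthogonal to these features, while $y-r$ lies in their span. We take $S_i$ to be a basis among them, for the sparsest value of $\beta$ on the plateau.

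Let $\beta^-$ be the last value of $\beta$ on plateau $i$. If $\beta_j^-\ne0$, then $z_j=a_j\operatorname{sign}\beta^-_j$ at the end of the plateau, and $z_j$ cannot move outwards. Thus $\beta_j^-\langle x_j,r_{i+1}\rangle\le0$. Summing over $j$ gives $\langle y-r_i,r_{i+1}\rangle\le0$. As $\langle y,r_{i+1}\rangle=\|r_{i+1}\|^2$, we obtain
$$
\langle r_i,r_{i+1}\rangle\ge\|r_{i+1}\|^2 .
$$
This is (3.1). It also bounds the left-hand side of (3.2) by $2(1-\|r_{i+1}\|/\|r_i\|)$, and $1-t\le\ln(1/t)$ completes the proof. ∎

For vectors $v_1,\dots,v_l$, let $\operatorname{sep}(v_1,\dots,v_l)$ be the minimum over $i$ of the distance from $v_i$ to the span of $v_1,\dots,v_{i-1}$.

**Lemma A.2.**

1. *Let $A\in\mathbb R^{n'\times s}$ have independent Gaussian entries with arbitrary means and variance $\sigma^2$. For integers $1\le l\le n'-s+1$, its smallest singular value satisfies $\mathbb P(s_{\min}(A)\le t)\le(s^{3/2}t/\sigma)^l$.*
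2. *Under Assumption 2.4, let $S_1,\dots,S_l$ be disjoint from a set $K$, and put $\delta=\operatorname{sep}(r_{S_1},\dots,r_{S_l})$. The probability that $\delta>0$ and $|\langle x_j,r_{S_i}\rangle|\le t\delta$ for all $j\in K$ and $i\le l$ is at most $(\Gamma t)^{l|K|}$.*

*Proof.* A Gaussian variable of standard deviation $\sigma$ lies in $[-t,t]$ with probability at most $t/\sigma$.

For the first claim, $s_{\min}(A)\le t$ implies that some column is within $t\sqrt s$ of the span of the others. Condition on the others and test this column against $l$ orthonormal vectors perpendicular to their span. A union bound gives $s(t\sqrt s/\sigma)^l$.

For the second claim, condition on the features outside $K$, which determine the $r_{S_i}$. The features in $K$ are independent. Given its inner products with the earlier residuals, $\langle x_j,r_{S_i}\rangle$ is Gaussian with standard deviation at least $\sigma\delta$. ∎

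### A.3 Proof of Theorem 3.2

Scaling $y$ only rescales $\beta$ and time, so we assume $\|y\|=1$. We repeatedly use that there are at most $(d+1)^s\le\Gamma^s$ sets of at most $s$ features, and that $2\nu^{3/2}/\sigma\le\Gamma$. Put $\kappa=\Gamma^{k+2}$.

**Part 1: (The good event.)** Consider the following properties.

- **(G1)** $\|X\|\le\Gamma$.
- **(G2)** Every non-zero $r_S$ has norm at least $\Gamma^{-\nu-4}$.
- **(G3)** For each $q\in\{1,\lceil\sqrt\nu\rceil,k^2\}$ and each $S$ with $|S|\le\nu$ and $r_S\ne0$, fewer than $q$ indices $j\notin S$ satisfy $|\langle x_j,r_S\rangle|\le\Gamma^{-2-(\nu+1)/q}\|r_S\|$.
- **(G4)** $s_{\min}(X_U)\ge1/\kappa$ whenever $|U|\le n-k^2$, and for every $U$ if $n\ge d$.
- **(G5)** There are no sets $K\subset U$ and $S_1,\dots,S_k\subset U\setminus K$ with $|U|\le\nu$, $|K|=k$ and $|U\setminus S_i|<k^2$ such that $\delta=\operatorname{sep}(r_{S_1},\dots,r_{S_k})>0$ and $|\langle x_j,r_{S_i}\rangle|\le\Gamma^{-2k-3}\delta$ for all $j\in K$ and $i\le k$.

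Property (G1) fails with probability at most $1/\Gamma$, because $\mathbb E\|X\|_F^2\le2nd$.

For (G2), it suffices to consider $1\le|S|\le n-1$. Let $\Pi$ be the projection onto $y^\perp$. By Lemma A.2(1), all these sets satisfy $s_{\min}(\Pi X_S)\ge\Gamma^{-\nu-2}$, except with probability $1/\Gamma$. If $r_S=y-X_Sb$ has norm at most $1/2$, then $\|b\|\ge1/(2\Gamma)$ by (G1). Hence $\|r_S\|\ge\|\Pi X_Sb\|\ge\Gamma^{-\nu-4}$.

By Lemma A.2(2) with $l=1$, (G3) fails for a given $q$ with probability at most $\Gamma^{\nu+q}\Gamma^{-q-\nu-1}=1/\Gamma$.

By Lemma A.2(1) with $l=k^2$, the first half of (G4) fails with probability at most $\Gamma^{k^3}\Gamma^{-(k+1)k^2}\le1/\Gamma$. The same lemma with $l=1$, applied to $X$, gives the same bound for the second half.

In (G5), there are at most $\Gamma^{k^3}$ choices of $U$, $\Gamma^{k^3}$ choices of the sets $U\setminus S_i$, and $\Gamma^k$ choices of $K$. By Lemma A.2(2), the failure probability is at most $\Gamma^{2k^3+k-(2k+2)k^2}\le1/\Gamma$.

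All five properties therefore hold with probability at least $1-8/\Gamma\ge1-1/(nd)$. We assume them from now on and fix any saddle path.

**Part 2: (Windows.)** A *window* is a block of consecutive plateaus with non-zero residuals. Its *members* are the sets $S_i$ of Lemma 3.1, and $U$ denotes their union. We record two facts.

**(W1)** *A window of $\Gamma^q$ plateaus has a member $S$ with $|U\setminus S|\ge q$.* Indeed, the sets $U\setminus S$ are distinct, and at most $\Gamma^{q-1}$ sets have fewer than $q$ elements.

**(W2)** *Let $M,\lambda\in\mathbb N$. Any run of more than $M^2\Gamma^{2\lambda+4}$ consecutive plateaus contains a window of $M$ plateaus in which $|\langle x_j,r_S\rangle|\le\Gamma^{-\lambda}\|r_S\|$ for all members $S$ and all $j\in U$.*

To see this, note that by (3.2) and (G2), the squared increments of the normalised residual sum to at most $2(\nu+4)\ln\Gamma\le\Gamma^2$. Only the last residual can vanish, so the run contains $M\Gamma^{2\lambda+4}$ disjoint windows of $M$ plateaus. In one of them, the squared increments sum to at most $\Gamma^{-2\lambda-2}/M$. By the Cauchy–Schwarz inequality, its normalised residuals are within $\Gamma^{-\lambda-1}$ of each other. Every $x_j$ with $j\in U$ is orthogonal to one of them, and $\|x_j\|\le\Gamma$.

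**Part 3: (Proof of the first claim.)** Let $q=\lceil\sqrt\nu\rceil$, and suppose that there are more than $\Gamma^{6q+8}$ plateaus. Apply (W2) with $M=\Gamma^q$ and $\lambda=2q+2$, followed by (W1). Since $(\nu+1)/q\le2q$, this contradicts (G3).

**Part 4: (Proof of the second and third claims.)** Suppose that there is a run of more than $\Gamma^{32k+88}$ plateaus, and that either $n\ge d$ or all of them are $(n-2k^2)$-sparse.

*Step 1: Localisation.* Apply (W2) with $M=\Gamma^{14k+40}$ and $\lambda=2k+2$. Let $U$ be the union of the members of the resulting window. By (G3) with $q=k^2$, every member satisfies $|U\setminus S|<k^2$. In both cases, it follows that $|U|\le\nu$ and, by (G4), that $s_{\min}(X_U)\ge1/\kappa$.

*Step 2: Many short windows with the same switching features.* Split this window into $\Gamma^{13k+40}$ short windows of $\Gamma^k$ plateaus. By (W1), each short window has a member $S$ and a set $K$ of $k$ indices outside $S$, each belonging to another member of that short window. Call $S$ its *representative*. Call the decrease of $\|r\|^2$ across the short window its *energy*.

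Energies lie in $[\Gamma^{-4\nu-16},1]$. Indeed, the loss decreases at every step, so there is some $j\in S_{i+1}\setminus S_i$. By (G1), (G2) and (G3) with $q=1$,
$$
\Gamma\|r_i-r_{i+1}\|\ge|\langle x_j,r_i\rangle|\ge\Gamma^{-2\nu-7},
$$
and (3.1) applies.

There are at most $\Gamma^k$ choices of $K$, and $4\nu+17\le\Gamma^2$ intervals of the form $(E/\Gamma,E]$ cover all energies. We can therefore retain $\Gamma^{12k+38}$ short windows with a common $K$ and a common $E$. By (3.1) and the Cauchy–Schwarz inequality, their representatives satisfy
$$
|\langle x_j,r_S\rangle|\le\Gamma\sqrt{\Gamma^kE}\qquad\text{for all }j\in K .
$$

*Step 3: Their residuals lie near a small subspace.* Put $\delta=\Gamma^{2k+4}\sqrt{\Gamma^kE}$. Successively select retained representatives whose residual is at distance more than $\delta$ from the span of the residuals already selected. By (G5), this stops after fewer than $k$ selections. Hence the residuals of all retained representatives are within $\delta$ of a subspace of dimension less than $k$.

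Project this subspace orthogonally onto $y+\operatorname{range}X_U$, and pull it back under $b\mapsto y-X_Ub$. We obtain an affine space $F\subset\mathbb R^U$ of dimension $f<k$. The coefficient vectors $\beta^S\in\mathbb R^U$, defined by $r_S=y-X_U\beta^S$, are within $\kappa\delta$ of $F$.

*Step 4: They form few clusters.* Consider the $2|U|$ affine functions $b\mapsto b_j$ and $b\mapsto\langle x_j,y-X_Ub\rangle$, where $j\in U$. Each is $\Gamma^2$-Lipschitz. Given $S$, take the first kind for $j\notin S$ and the second kind for $j\in S$. These $|U|$ functions vanish at $\beta^S$. Let $A_S$ be the matrix of their linear parts. Solving first for the coordinates outside $S$ and then inverting $X_S^TX_S$ shows that
$$
\|A_S^{-1}\|\le1+\kappa^2(1+\Gamma^2)\le\Gamma^3\kappa^2 .
$$

Restrict the rows of $A_S$ to the direction space of $F$, and select $f$ rows whose determinant has maximal absolute value. By Cramer's rule, every restricted row is a combination of the selected ones with coefficients in $[-1,1]$. Call the corresponding set of $f$ affine functions the *type* of $S$. There are at most $(2\nu)^f\le\Gamma^k$ types.

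Let $S,S'$ be retained representatives of the same type, and let $b,b'\in F$ be the points nearest to $\beta^S,\beta^{S'}$. The selected functions vanish at both $\beta^S$ and $\beta^{S'}$. Each selected row therefore maps $b-b'$ to a number of modulus at most $2\Gamma^2\kappa\delta$. Consequently,
$$
\|A_S(b-b')\|\le2\sqrt\nu\,f\,\Gamma^2\kappa\delta\le\Gamma^3\kappa\delta,\qquad\|\beta^S-\beta^{S'}\|\le\Gamma^7\kappa^3\delta .
$$

*Step 5: A cluster has little energy.* Put $g=X_U^Tr_S$ and $g'=X_U^Tr_{S'}$. Then
$$
\|r_S\|^2-\|r_{S'}\|^2=\langle\beta^{S'}-\beta^S,\,g+g'\rangle .
$$
Only indices $j\in S\cup S'$ contribute. For these, one of $g_j,g'_j$ is zero, so $|g_j+g_j'|=|g_j-g_j'|$. For representatives of the same type, we conclude that
$$
\big|\|r_S\|^2-\|r_{S'}\|^2\big|\le\Gamma^2\|\beta^S-\beta^{S'}\|^2\le\Gamma^{16}\kappa^6\delta^2=\Gamma^{11k+36}E . \tag{A.1}
$$

However, at least $\Gamma^{11k+38}$ retained representatives share a type. Between the first and the last of them lie $\Gamma^{11k+38}-2$ entire short windows, each of energy greater than $E/\Gamma$. Since the loss is monotone, this contradicts (A.1). ∎

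### A.4 Proof of Theorem 3.3

We use the objects of Appendix A.1 with $\eta=1/25$, so that $w_m=500^{-m}$. Put $\varepsilon=w_m/100$.

#### A.4.1 Exposing a hidden copy of the example

**Lemma A.3.** *Let $S,K$ be disjoint sets of features, with $X_S$ injective and $|K|=2m$. Let $W$ be the Gram matrix of $(P_Sy,P_SX_K)$, and suppose that $\|\tau^{-2}W-W^*\|\le\varepsilon$ for some $\tau>0$. Then, for a non-empty open set of scales, every saddle path has at least $3^{m-1}$ plateaus that meet $[0,1)$, and is supported in $S\cup K$ on $[0,1]$.*

*Proof.* Dividing the data by $\tau$ amounts to changing the scales, so assume $\tau=1$. For a small $\omega>0$, choose
$$
a_j<\omega\quad(j\in S),\qquad|a_j-a_j^*|<\omega\quad(j\in K),\qquad a_j>\|x_j\|\|y\|\quad\text{otherwise}.
$$
Since $\|r\|\le\|y\|$, features outside $S\cup K$ are inactive on $[0,1]$. We work on this interval. Constants in $O(\omega)$ may depend on the data.

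Let $u(t)=\int_0^tr$. From $X_S^Tu=O(\omega)$, we obtain $u=P_Su+O(\omega)$. Thus $\zeta=X_K^TP_Su$ satisfies
$$
\zeta=z_K+O(\omega),\qquad\zeta'=X_K^TP_S(y-X_K\beta_K)=\xi-H\beta_K+g,
$$
where $\|g\|\le\varepsilon(1+\|\beta_K\|)$.

We have $s_{\min}(P_SX_K)^2\ge1/2$ and $\|P_Sy\|^2\le1+\varepsilon$. As $P_SX_K\beta_K=P_Sy-P_Sr$, it follows that $\|\beta_K\|\le2+2\|r\|$. Moreover,
$$
\int_0^1\|r\|^2=\langle y,u(1)\rangle\le\|P_Sy\|\Big(\int_0^1\|r\|^2\Big)^{1/2}+O(\omega).
$$
For small $\omega$, this gives $\int_0^1\|r\|^2\le2$, and hence $\int_0^1\|g\|^2\le34\varepsilon^2$.

Let $\beta^*,z^*$ belong to a saddle path of the example, which exists by Theorem 2.2. Condition (2.1) for both paths yields
$$
\langle z_K-z^*,\beta_K-\beta^*\rangle\ge-\omega(\|\beta_K\|_1+\|\beta^*\|_1).
$$
Put $D=\zeta-z^*$ and $V=\langle D,H^{-1}D\rangle$. Then $V(0)=0$ and
$$
V'=2\langle H^{-1}D,g\rangle-2\langle D,\beta_K-\beta^*\rangle\le V+2\|g\|^2+O(\omega).
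$$
Gronwall's inequality gives $V\le185\varepsilon^2+O(\omega)$. Since $\|H\|\le7/5$, we have $\|z_K-z^*\|\le17\varepsilon<w_m$ for small $\omega$.

By Proposition A.1, one coordinate of $z$ starts at zero and then takes alternating signs at $3^{m-1}$ successive times. Its slope is constant on each plateau, so there are at least $3^{m-1}$ plateaus. ∎

#### A.4.2 Gaussian data contain a hidden copy

**Proposition A.4.** *There is $c_0>0$ such that the following holds for all large $h$, with $m=\lfloor c_0h^{1/3}\rfloor$. Let $n\ge h$ and $d\ge2h$. Suppose that the first $h$ rows of $(y,X)$ have independent standard Gaussian entries, and that the remaining rows form a deterministic matrix of Frobenius norm at most $h^{-5}$. Then, with probability at least $1/2$, the hypothesis of Lemma A.3 holds for some $S,K$ with $|S\cup K|<h$.*

*Proof.* Put $p=2m+1$ and $\tau=1/h$. All $o(1)$ terms refer to $h\to\infty$ and are uniform in the sets involved.

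**Part 1: (The candidates.)** Fix a set $K$ of $2m$ features and $h-p$ disjoint pairs of other features. A binary word of length $h-p$ selects one feature from each pair. By Hoeffding's inequality, a Hamming ball of radius $(h-p)/4$ contains at most a fraction $e^{-(h-p)/8}$ of all words. Greedy packing therefore gives a family $\mathcal S$ with
$$
|\mathcal S|\ge e^{(h-p)/8},\qquad|S|=h-p,\qquad h-|S\cap S'|\ge h/4\quad\text{for distinct }S,S'\in\mathcal S .
$$

Write $B,B_0$ for the first $h$ rows and the remaining rows of $(y,X_K)$. Likewise, write $Y_S,Z_S$ for those of $X_S$. Let the columns of $Q_S\in\mathbb R^{h\times p}$ be an orthonormal basis of $(\operatorname{range}Y_S)^\perp$, chosen as a measurable function of $Y_S$. With $Y_S^+$ denoting the pseudoinverse, set
$$
T_S=Q_S^TB,\qquad E_S=P_S\begin{pmatrix}0\\B_0-Z_SY_S^+B\end{pmatrix}.
$$
Since $B=Q_ST_S+Y_SY_S^+B$, we have
$$
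P_S(y,X_K)=\begin{pmatrix}Q_ST_S\\0\end{pmatrix}+E_S .
$$
The first summand is fixed by $P_S$, so its columns are orthogonal to those of $E_S$. The Gram matrix in Lemma A.3 is therefore
$$
W_S=T_S^TT_S+E_S^TE_S . \tag{A.2}
$$

Let $\pi$ be the metric projection onto the Frobenius ball of radius $\tau/2$, and define
$$
\Phi(E)=\big(\tau^2W^*-\pi(E)^T\pi(E)\big)^{1/2}.
$$
The matrix under the root has eigenvalues in $[\tau^2/4,2\tau^2]$. On such matrices, the square root is $\tau^{-1}$-Lipschitz in the Frobenius norm. The map $E\mapsto\pi(E)^T\pi(E)$ is $\tau$-Lipschitz, so $\Phi$ is $1$-Lipschitz.

Call $S$ *regular* if $\|Y_S^+\|\le h^2$. By Lemma A.2(1), this has probability at least $1-h^{-1/2}$. Let $\mathcal A_S$ be the event that $S$ is regular and that all entries of $T_S-\Phi(E_S)$ have modulus at most $\rho=\varepsilon\tau/(4p)$.

Suppose that $\mathcal A_S$ holds and that $\|B\|_F\le h$. Then $\|E_S\|_F\le h^{-5}(1+h^3)\le\tau/2$, and (A.2) gives
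$$
\|W_S-\tau^2W^*\|=\|T_S^TT_S-\Phi(E_S)^2\|\le p\rho\,(2\sqrt2\,\tau+p\rho)\le\varepsilon\tau^2 .
$$
As $\mathbb P(\|B\|_F>h)\le p/h=o(1)$, it suffices to prove that some $\mathcal A_S$ holds with probability at least $2/3-o(1)$.

**Part 2: (First moment.)** Put $\mu=(2\rho/\sqrt{2\pi})^{p^2}$, where $\pi$ now denotes the usual constant. Condition on the features outside $K$. Then $T_S$ is a standard Gaussian matrix. It is independent of $E_S$, because $Y_S^+Q_S=0$. The cube in which $T_S$ must lie is within Frobenius distance $o(1)$ of the origin. Hence the conditional probability of $\mathcal A_S$ is always at most $\mu$, and
$$
\mathbb P(\mathcal A_S)=(1-o(1))\mu .
$$
Since $\ln(1/\mu)=O(p^2(m+\ln h))$, we can fix $c_0$ so small that, for large $h$,
$$
\mu\ge e^{-h/100},\qquad\exp(8p^3/h)\le3/2 . \tag{A.3}
$$

**Part 3: (Pairs of candidates.)** Let $S\ne S'$, and put $R=Q_S^TQ_{S'}$ and $\Delta=\det(I-R^TR)$. Condition on the features outside $K$, and suppose that both sets are regular and that $\Delta\ge1/2$. Condition also on the component of $B$ orthogonal to the columns of $Q_S$ and $Q_{S'}$. The pair $(T_S,T_{S'})$ is then Gaussian, with density at most $(2\pi)^{-p^2}\Delta^{-p/2}$.

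Since $\|R\|^2\le1/2$, the matrix $(Q_S,Q_{S'})$ has smallest singular value at least $1/2$. Thus $B$ is a $2$-Lipschitz affine function of $(T_S,T_{S'})$. Both $E_S$ and $E_{S'}$ are $h^{-3}$-Lipschitz in $B$. Consequently, the map
$$
(T_S,T_{S'})\mapsto\big(T_S-\Phi(E_S),\,T_{S'}-\Phi(E_{S'})\big)
$$
differs from the identity by a $3h^{-3}$-Lipschitz map. Taking preimages under it increases volume by a factor of at most $(1-3h^{-3})^{-2p^2}=1+o(1)$. Using the bound $\mu$ from Part 2 when $\Delta<1/2$, we obtain
$$
\mathbb P(\mathcal A_S\cap\mathcal A_{S'})\le(1+o(1))\,\mu^2\,\mathbb E\Delta^{-p/2}+\mu\,\mathbb P(\Delta<1/2). \tag{A.4}
$$

Given $Y_{S\cap S'}$, the ranges of $Q_S$ and $Q_{S'}$ are independent, uniformly distributed $p$-dimensional subspaces of a space of dimension $\ell=h-|S\cap S'|\ge h/4$. Represent the second as the range of a Gaussian $\ell\times p$ matrix. This shows that $\Delta$ has the law of $\det C/\det(C+C')$, where $C,C'$ are independent standard $p\times p$ Wishart matrices with $\ell-p$ and $p$ degrees of freedom.

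By Wilks' decomposition [1, Section 8.4], this ratio is a product of $p$ independent $\operatorname{Beta}(\gamma_i,p/2)$ variables, where $\gamma_i=(\ell-p-i+1)/2\ge3\ell/8$. The digamma function $\psi$ satisfies $\psi'(x)\le2/x$ for $x\ge1$. For $0\le s\le\ell/8$, the formula for beta moments therefore gives
$$
\ln\mathbb E\Delta^{-s}=\sum_{i=1}^p\int_0^s\big(\psi(\gamma_i+p/2-t)-\psi(\gamma_i-t)\big)\,dt\le\frac{4sp^2}{\ell}.
$$
With $s=p/2$ and (A.3), this yields $\mathbb E\Delta^{-p/2}\le3/2$. With $s=\ell/8$, Markov's inequality yields $\mathbb P(\Delta<1/2)\le2^{-\ell/8}e^{p^2/2}\le e^{-h/50}=o(\mu)$. The right-hand side of (A.4) is thus at most $(3/2+o(1))\mu^2$.

**Part 4: (Conclusion.)** Let $J$ count the sets $S\in\mathcal S$ for which $\mathcal A_S$ holds. By (A.3), $\mathbb EJ=(1-o(1))\mu|\mathcal S|\to\infty$. Hence $\mathbb EJ^2\le(3/2+o(1))(\mathbb EJ)^2$, and
$$
\mathbb P(J>0)\ge\frac{(\mathbb EJ)^2}{\mathbb EJ^2}\ge\frac23-o(1). \qquad∎
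$$

#### A.4.3 Completion of the proof

For the first claim, apply Proposition A.4 with $h=n$, followed by Lemma A.3. This proves the claim for an independent standard Gaussian $y$. The number of plateaus is unchanged by rotating all data or multiplying $y$ by a positive number, and the law of $X$ is rotation invariant. The claim therefore holds for each fixed $y\ne0$.

For the second claim, let $h=\lfloor\nu/2\rfloor$ and $\theta=1/(nd)$. Draw the entries in the first $h$ rows of $\bar X$ independently from $\mathcal N(0,\theta^2-\sigma^2)$, and those of $y$ independently from $\mathcal N(0,\theta^2)$. Set the other rows of both to zero.

The first $h$ rows of $(y,X)/\theta$ are then standard Gaussian and independent of the remaining rows. The latter have expected squared Frobenius norm at most $(nd)^3\sigma^2\le(nd)^{-7}$. Since $h^2\le nd$, their Frobenius norm exceeds $h^{-5}$ with probability at most $(nd)^{-2}$. Also, $\bar X$ has an entry outside $[-1,1]$ with probability at most $1/(nd)$.

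Condition on the remaining rows and apply Proposition A.4 and Lemma A.3. With probability at least $1/2-o(1)$, the matrix $\bar X$ is admissible and the required plateaus exist. By Fubini's theorem, some fixed admissible pair $(\bar X,y)$ attains probability at least $1/3$ over $G$.

In both cases, $X$ has a density, so any $\nu$ features are almost surely linearly independent. By Remark 2.3, the open set of scales in Lemma A.3 contains one for which the rescaled features are in general position. Theorem 2.2 then supplies a path with these scales that is the limit of gradient flow. ∎
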